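# The Topological Complexity of Weighted k-Nearest Neighbor Density Estimates

Claude

*Autonomous unpublished manuscript*

**Abstract**

We bound, for arbitrary data, the amount of topology in the level sets of the weighted $k$-nearest neighbor density estimate of Biau, Chazal, Cohen-Steiner, Devroye, and Rodríguez. Distances are raised to a power $p\ge2$. The weights come from a density that is either nonincreasing, or of bounded variation with a positive limit at the last neighbor. For any $n$ points in a fixed dimension $d$, the persistent homology of the estimate is captured within a factor $1+\varepsilon$ by a filtered complex with $O((n/k)\varepsilon^{-d/2})$ simplices. The same quantity bounds the number of features that persist by this factor. For the distance to a measure ($p=2$, uniform weights) and $d\ge2$, that many balls approximate all level sets at once. For the distance to a measure, these bounds are optimal when $\varepsilon$ is small and $\varepsilon^{-1/2}\le k\le n/2$. The classical unweighted estimate can have order $(n/k)\varepsilon^{-d}$ persistent components when $\varepsilon^{-1}\le k\le n/2$.

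*Index Terms* — Geometric inference, level sets, $k$-nearest neighbor estimate, distance to a measure, persistent homology, power distance.

*2020 Mathematics Subject Classification:* 62R40, 62G07, 55N31, 68U05.

## 1 Introduction and motivations

The distance to a measure of Chazal, Cohen-Steiner, and Mérigot [7] is a standard tool for recovering shapes from data with outliers. On a sample, it is the root mean square distance to the $k$ nearest observations. Biau, Chazal, Cohen-Steiner, Devroye, and Rodríguez [3] turned it into a density estimate and placed it in a family of weighted $k$-nearest neighbor rules. Their theorems are pointwise, and show that weighting gains a constant factor in mean square error. Their experiments suggest a much larger geometric gain: the many small components in the level sets of the classical estimate disappear after weighting.

This raises two related questions. How many topological features can the level sets of a weighted estimate have? And how large must a structure be to represent them? Even for the distance to a measure, the exact representation uses one ball for each cell of the order-$k$ Voronoi diagram.

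The second question has been studied from several sides. Guibas, Mérigot, and Morozov [15] and Buchet, Chazal, Oudot, and Sheehy [5] use $n$ balls, at the price of a constant multiplicative error, and the latter authors derive sparse filtrations. Brécheteau and Levrard [4] fit a prescribed number of balls by an averaged criterion. Mérigot [19] gives lower bounds for additive error. Har-Peled and Kumar [16] construct a $(1+\varepsilon)$-approximate query structure of size proportional to $n/k$. Its cells have relative width of order $\varepsilon$, so its size bound carries a factor of at least $\varepsilon^{-d}$. Such factors also occur for $k=1$, in the approximate Čech filtrations of Choudhary, Kerber, and Raghvendra [9] and in the bounds on persistent Betti numbers of Edelsbrunner, Kahle, and Kanazawa [13].

The exponent $d$ is the natural one for Lipschitz functions (Cohen-Steiner, Edelsbrunner, Harer, and Mileyko [10]). With bounded second derivatives it drops to $d/2$ (see Buhovsky et al. [6]). Nearest neighbor estimates, however, are not even differentiable.

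We show that suitably weighted estimates nevertheless behave topologically like functions with bounded second derivatives, whatever the data. This yields the bound $(n/k)\varepsilon^{-d/2}$ for both questions, with no logarithmic factor and no dependence on the spread of the points. Explicit data sets show that this is the exact worst-case order for the distance to a measure when $\varepsilon$ is small and $\varepsilon^{-1/2}\le k\le n/2$. They also show that the classical estimate requires the exponent $d$.

## 2 Connection with persistent homology

Let $\mu$ be any probability measure on $\mathbb R^d$ and let $0<m<1$. Write $|\cdot|$ for the Euclidean norm, $\mathcal B(x,r)$ for a closed ball, and
$$\delta_u(x)=\min\{r\ge0:\mu(\mathcal B(x,r))\ge u\}.$$
For a probability measure $\nu$ on $(0,1]$ and $p\ge2$, put
$$D(x)=\Big(\int\delta_{um}(x)^p\,\nu(\mathrm du)\Big)^{1/p}.$$
This function is 1-Lipschitz and tends to infinity with $|x|$.

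Suppose that $\mu$ is the empirical measure of $n$ points and $m=k/n$. Then $D^p(x)=\sum_{j\le k}p_{nj}|X_{(j)}(x)-x|^p$, where $X_{(j)}(x)$ is the $j$-th nearest neighbor of $x$ and $p_{nj}=\nu((\frac{j-1}k,\frac jk])$. The general estimate of [3] is
$$\tilde f_n=\frac1{nV_d}\Big(\sum_{j\le k}p_{nj}j^{p/d}\Big)^{d/p}D^{-d},$$
where $V_d$ is the volume of the unit ball. Its upper level sets are the sublevel sets of $D$, and a factor $1+\varepsilon$ for $D$ is a factor $(1+\varepsilon)^d$ for $\tilde f_n$. We therefore work with $D$. Uniform $\nu$ and $p=2$ give the distance to a measure $d_{\mu,m}$. The Dirac mass at 1 gives the classical estimate.

We call $\nu$ **admissible** if it has a density $\omega$ that is either nonincreasing, or of bounded variation with $\omega(1^-)>0$. This covers all the laws of $U^\alpha$, with $U$ uniform and $\alpha>0$, that are compared in [3]. The only member of that family left out is the classical one, $\alpha=0$.

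Homology is taken over a fixed field. The *barcode* of $D$ lists the birth and death values of the homology classes of $\{D<s\}$, $s>0$, in all degrees. An **$\varepsilon$-feature** is a bar whose death is at least $1+\varepsilon$ times its birth.

Two filtrations $(X_s)$ and $(Y_s)$ are *$(1+\varepsilon)$-interleaved* if there are homomorphisms $H_*(X_s)\to H_*(Y_{(1+\varepsilon)s})$ and $H_*(Y_s)\to H_*(X_{(1+\varepsilon)s})$ that form a commutative diagram with the maps induced by inclusion. We use the stability theorem [8], which applies to finite complexes and to proper continuous nonnegative functions on $\mathbb R^d$. It says that such an interleaving gives a partial matching of bars that changes endpoints by a factor at most $1+\varepsilon$, and leaves unmatched only bars whose ratio of death to birth is at most $(1+\varepsilon)^2$. The same holds with additive shifts.

## 3 Some distribution-free results

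Throughout, $C$ and $c$ are positive constants depending only on $d$, $p$ and $\nu$. Our first result says that the singularities of $D$ are invisible to persistent homology.

**Theorem 3.1** *Let $\nu$ be admissible and $p\ge2$. For every $\mu$ and $m$ there is a function $\Psi$ with $C$-Lipschitz gradient such that $\frac12D^2\le\Psi\le\frac32D^2$ and the following holds. For every $\varepsilon>0$, some homeomorphism $H$ of $\mathbb R^d$ satisfies*
$$|\Psi\circ H-D^2|\le\varepsilon D^2 .$$
*In particular, $D$ and $\sqrt\Psi$ have the same barcode.*

The function $\Psi$ is a difference of two sup-convolutions, a device that goes back to Lasry and Lions [18] and Hiriart-Urruty [17]. Related ideas appear in Fu's study of critical values of distance functions [14] and in Edelsbrunner's skin surfaces [12].

Since $\Psi$ does not depend on $\varepsilon$, it can be interpolated with relative error $\varepsilon$ on a mesh of local width $\sqrt\varepsilon D$. Such a mesh has about
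$$\varepsilon^{-d/2}\int D^{-d}\asymp\frac nk\,\varepsilon^{-d/2}\int\tilde f_n$$
cells. If the estimate integrated to one, we would be done, but its integral is infinite. We shall see that all but a bounded part of its mass lies in shells where the topology does not change. Removing these shells gives our main result.

**Theorem 3.2** *Let $\nu$ be admissible and $p\ge2$. For every $\mu$, $m$ and $0<\varepsilon\le1$, there is a filtered simplicial complex with at most*
$$\frac Cm\,\varepsilon^{-d/2}$$
*simplices that is $(1+\varepsilon)$-interleaved with the sublevel sets of $D$. Consequently, $D$ has at most $Cm^{-1}\varepsilon^{-d/2}$ $\varepsilon$-features.*

For $k=1$, $D$ is the distance to the data. The Čech filtration of any $n$ points therefore has a $(1+\varepsilon)$-approximation with $O(n\varepsilon^{-d/2})$ simplices, counting all dimensions.

For the distance to a measure, the level sets themselves have an equally short description.

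**Theorem 3.3** *Let $d\ge2$. For every $\mu$, $m$ and $0<\varepsilon\le1$, there are $M\le Cm^{-1}\varepsilon^{-d/2}$ points $b_i$ and numbers $v_i\ge0$ such that*
$$d_{\mu,m}(x)\le\min_{i\le M}\big(|x-b_i|^2+v_i\big)^{1/2}\le(1+\varepsilon)\,d_{\mu,m}(x)\quad\text{for all }x\in\mathbb R^d .$$
*For an empirical measure and $m=k/n$, each $(b_i,v_i)$ can be taken to be the barycenter and variance of $k$ observations.*

The relative fluctuations found in [3] are of order $k^{-1/2}$. At that accuracy, $O(nk^{d/4-1})$ balls suffice. In dimensions 2 and 3, this is $o(n)$ as $k\to\infty$.

We turn to lower bounds.

**Theorem 3.4** *There are $c,\varepsilon_0,k_0>0$, depending only on $d$, such that the following hold for $k_0\le k\le n/2$, $m=k/n$ and $0<\varepsilon\le\varepsilon_0$.*

*(i) For some data set of $n$ points, the distance to the empirical measure has at least*
$$c\,\frac nk\min(k,\varepsilon^{-1/2})^d$$
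*$\varepsilon$-features in each degree $0,\dots,d-1$. Any complex as in Theorem 3.2 has at least that many simplices, and any approximation as in Theorem 3.3 has at least that many terms.*

*(ii) For some data set of $n$ points, the distance to the $k$-th nearest neighbor has at least*
$$c\,\frac nk\min(k,\varepsilon^{-1})^d$$
*$\varepsilon$-features in degree 0.*

Thus admissible weighting replaces the factor $\varepsilon^{-d}$, which the classical estimate can reach, by at most its square root.

Finally, recall from [7] that $\|d_{\mu,m}-d_{\mu',m}\|_\infty\le W_2(\mu,\mu')/\sqrt m$, where $W_2$ is the Wasserstein distance. This controls the largest displacement of a bar. We can now decide when it controls their total displacement. In a partial matching of two barcodes, let a matched pair cost the larger difference of endpoints, and let an unmatched bar cost half its length. Write $\mathsf W_q$ for the infimum of the $\ell^q$ norm of the costs.

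**Corollary 3.5** *Let $q\ge1$, and consider measures supported in the unit ball. If $q>d/2$, the barcodes of $d_{\mu,m}$ and $d_{\mu',m}$ satisfy*
$$\mathsf W_q^q\le\frac{C_{d,q}}m\Big(\frac{W_2(\mu,\mu')}{\sqrt m}\Big)^{q-d/2}.$$
*If $q\le d/2$ and $m\le1/2$, the barcode is not a continuous function of $\mu$ from $W_2$ to $\mathsf W_q$.*

The Lipschitz theory [10] requires $q>d$. Our results concern size in fixed dimension, and we make no claim about running time. We do not know whether Theorem 3.2 is sharp for the other admissible pairs $(p,\nu)$, and we do not claim sharpness when $k$ is much smaller than $\varepsilon^{-1/2}$.

## 4 Two extremal data sets

Each of the following sets has at most $2k$ points. Repetitions are only a convenience, since moving every point by at most $\gamma$ changes $D$ by at most $\gamma$.

**D1: a hidden grid.** Let $2\le N\le k/(16d)$, and put
$$n_0=\Big\lfloor\frac k{16dN}\Big\rfloor,\qquad\xi_j=\Big(\frac{k+n_0}{k-n_0}\Big)^j,\qquad\rho=\frac k{\lceil k/2\rceil}.$$
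With $e_1,\dots,e_d$ the canonical basis, the data consist of

- $k$ copies of the origin;
- $\lceil k/2\rceil$ copies of $(\rho,\dots,\rho)$;
- $n_0$ copies of $(\xi_j+\xi_{j+1})e_i$, for each $1\le i\le d$ and $0\le j<N$.

At most $k$ points differ from the origin. The $k$ nearest neighbors of $x$ may thus be taken to be the points closer than the origin, completed by copies of the origin. For the distance to the empirical measure, this gives
$$D^2(x)=|x|^2-\frac1k\sum_y\big(|x|^2-|x-y|^2\big)_+,$$
where the sum runs over the data.

Let $x\in[1,\infty)^d$. Since $\rho\le2$, the diagonal points subtract exactly $2\sum_ix_i-d\rho$. Since $\xi_{j+1}-\xi_j=(n_0/k)(\xi_j+\xi_{j+1})$, the copies of $(\xi_j+\xi_{j+1})e_i$ subtract $[(x_i-\xi_j)^2-(x_i-\xi_{j+1})^2]_+$. The sum over $j$ telescopes, and
$$D^2(x)=d(\rho-1)+\sum_{i=1}^d\min_{0\le j\le N}(x_i-\xi_j)^2,\qquad x\in[1,\infty)^d.\tag{4.1}$$
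So data at only $dN+2$ locations reproduce, up to an additive constant, the squared distance to a grid of $(N+1)^d$ points.

**D2: a star.** Let $u_0,\dots,u_d$ be the vertices of a regular simplex inscribed in the unit sphere. Let $N\ge1$ satisfy $(d+1)(N+1)\le k$, and put $h=\sigma/N$, where $\sigma>0$ is a small constant depending on $d$. The data are the points $(1+jh)u_i$, for $0\le i\le d$ and $-N\le j\le N$, together with $k-(d+1)(N+1)$ copies of the origin. We shall see that the classical estimate has order $N^d$ modes of relative height at least $c/N$.

## 5 Proofs

### 5.1 Two basic lemmas

Both lemmas assume that $\nu$ is admissible and $p\ge2$. We call $\phi$ *$\Lambda$-semiconcave* if $\phi(x)-\Lambda|x|^2$ is concave. A finite-valued infimum of such functions has the same property.

**Lemma 5.1** *There are constants $\beta_0\ge0$ and $\Lambda\ge1+\beta_0$ and an admissible $\nu_2$, depending only on $(p,\nu)$, with the following property. If $D_2$ is defined like $D$ but with $\nu_2$, then $D_2\le CD$, and*
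$$\phi_1=D^2+\beta_0D_2^2,\qquad\phi_2=\beta_0D_2^2$$
*are $\Lambda$-semiconcave and at most $\Lambda D^2$.*

**Proof of Lemma 5.1** Suppose first that $\omega$ is nonincreasing, and extend it by zero beyond 1. Fix $x_0$. Take $Y\sim\mu$ and $U$ uniform on $[0,1]$, coupled so that $|Y-x_0|=\delta_U(x_0)$. Let $w$ be the law of $Y$ after reweighting by $\omega(U/m)/m$. It is a probability measure with bounded support. By the Hardy–Littlewood rearrangement inequality,
$$D(x)^p\le I(x):=\int|x-y|^p\,w(\mathrm dy),$$
with equality at $x_0$. If $w$ is a Dirac mass, $I^{2/p}$ is 1-semiconcave. Otherwise $I>0$, and Jensen's inequality gives
$$\nabla^2I^{2/p}\preceq\frac2pI^{2/p-1}\nabla^2I\preceq2(p-1)I^{2/p-1}\int|x-y|^{p-2}w(\mathrm dy)\,\mathrm{Id}\preceq2(p-1)\,\mathrm{Id}.$$
Hence $D^2$ is $(p-1)$-semiconcave, and we take $\beta_0=0$ and $\nu_2=\nu$.

Now let $\omega$ have bounded variation, with $\omega(1^-)>0$. Define $\gamma>0$ and probability densities $\omega_1,\omega_2$ by
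$$\gamma\omega_2(u)=1+\mathrm{Var}(\omega;[u,1]),\qquad(1+\gamma)\omega_1=\omega+\gamma\omega_2 .$$
Both are bounded and nonincreasing, so the associated functions $D_1^2,D_2^2$ are $(p-1)$-semiconcave. Moreover $\int_u^1\omega_i\le C\int_u^1\omega$ for all $u$. As $\delta_{um}$ is nondecreasing in $u$, it follows that $D_i\le CD$.

The function $F(r,s)=(r^{p/2}+\gamma s^{p/2})^{2/p}$ is convex and homogeneous of degree one, and $F(D^2,D_2^2)=(1+\gamma)^{2/p}D_1^2$. Suppose $D(x_0)>0$, and let $(\alpha_1,\alpha_2)$ be the gradient of $F$ at $(D^2(x_0),D_2^2(x_0))$. Then $\alpha_1\ge c$, because $D_1\le CD$, and $0\le\alpha_2\le\gamma^{2/p}$. Also $\alpha_1r+\alpha_2s\le F(r,s)$ for all $r,s\ge0$. Choose a constant $\beta_0$ exceeding every possible ratio $\alpha_2/\alpha_1$. Then
$$D^2+\beta_0D_2^2\le\frac{(1+\gamma)^{2/p}}{\alpha_1}D_1^2+\Big(\beta_0-\frac{\alpha_2}{\alpha_1}\Big)D_2^2,$$
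with equality at $x_0$, and the right side is $C$-semiconcave. If $D(x_0)=0$, use the majorant $(1+\beta_0)|x-x_0|^2$ instead. Thus $\phi_1$ is an infimum of $C$-semiconcave functions. ■

The second lemma uses a hierarchy of nets, in the spirit of [16] and of Sheehy [20]. Put $L=5+\sqrt d$ and
$$\theta(a,j)=\min\big(1,\ m^{-1}\mu\{y:2^{j-1}<|y-a|\le2^j\}\big).$$

**Lemma 5.2** *Fix $A\ge2$. There are a set $P$ of at most $C_A/m$ points, containing the zeros of $D$, and subsets $P_j\subset P$, decreasing in $j\in\mathbb Z$, with the following properties. Call $(a,j)$ a* site *if $a\in P_j$ and $D(a)\le(L+2)2^j$.*

*(i) If $D(x)\le2^{j+1}$, then $|x-a|\le L2^j$ for some site $(a,j)$.*

*(ii) All but at most $C_A/m$ sites are* quiet, *meaning that*
$$D(a)\le2^j/A\quad\text{and}\quad\mu\{y:2^j/A\le|y-a|\le A2^j\}\le m/A .$$

*(iii) $\sum_j\sum_{a\in P_j}\theta(a,j)\le C_A/m$.*

**Proof of Lemma 5.2** Let $\eta>0$ be small, depending on $A$, $d$ and $\nu$. Call a half-open dyadic cube *heavy* if its mass is at least $\eta m$. Take a disjoint family of heavy cubes of the largest possible cardinality, which is at most $1/(\eta m)$. By maximality, the heavy subcubes of each member are nested, so their closures have a common point. Let $P$ consist of one such point per member. Every heavy cube contains a member or is contained in one, so its closure meets $P$.

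Order $P$ greedily, each new point being farthest from its predecessors. Let $\lambda(a)$ be the distance from $a$ to its predecessors, with $\lambda=\infty$ for the first point. For every $r>0$, the set $\{\lambda\ge r\}$ is $r$-separated and comes within $r$ of every point of $P$. Put $P_j=\{\lambda\ge2^j\}$. Below, $t=2^j$.

(i) Choose $u_0>0$ with $\nu([u_0,1])\ge1/2$. If $D(x)\le2t$, then $\mu(\mathcal B(x,4t))\ge u_0m$. This ball meets at most $9^d$ dyadic cubes of side $t$, and one of them is heavy if $\eta\le u_09^{-d}$. So $x$ is within $(4+\sqrt d)t$ of $P$, and within $Lt$ of some $a\in P_j$. The Lipschitz property gives $D(a)\le(L+2)t$. Letting $j\to-\infty$ shows that the zeros of $D$ lie in $P$.

(ii) Call a pair $(a,j)$ with $a\in P_j$ *crowded* if some $a'\in P$ has $r=|a-a'|\in[t/(2A),2At]$. In that case, choose points of $\{\lambda\ge r/4\}$ within $r/4$ of $a$ and of $a'$. They are distinct, and the later one, $a^*$, satisfies
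$$r/4\le\lambda(a^*)\le3r/2,\qquad|a^*-a|\le2r .$$
A given $a^*$ arises for at most $C_A$ values of $j$. For each of them it arises for at most $C_A$ points $a$, since $P_j$ is $t$-separated. Hence there are at most $C_A|P|$ crowded pairs.

If $(a,j)$ is not crowded, cover the shell $\{t/A\le|y-a|\le At\}$ by dyadic cubes of diameter less than $t/(2A)$ that meet it. Their number can be bounded in terms of $A$ and $d$. Their closures miss $P$, so none is heavy, and the shell has mass at most $m/A$ if $\eta$ is small. A site that is neither crowded nor quiet therefore has $t/A<D(a)\le(L+2)t$. For each $a$, this allows at most $C_A$ values of $j$.

(iii) Crowded pairs contribute at most $C_A|P|$. If $(a,j)$ is not crowded and $t/2<|y-a|\le t$, then $t/4<\mathrm{dist}(y,P)\le t$. A given $y$ thus lies in such a shell for at most two values of $j$, and for at most $C$ points $a\in P_j$. The remaining pairs contribute at most $C/m$. ■

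### 5.2 Proof of Theorem 3.1

Let $\phi$ be $\phi_1$ or $\phi_2$. At each $z$ there is a vector $\zeta$ such that $\phi(x)\le\phi(z)+\langle\zeta,x-z\rangle+\Lambda|x-z|^2$ for all $x$. Since $\phi\ge0$, we have $|\zeta|^2\le4\Lambda\phi(z)$, and so
$$\sqrt{\phi(x)}\le\sqrt{\phi(z)}+\sqrt\Lambda\,|x-z|.\tag{5.1}$$
For $0<\tau\le1/(2\Lambda)$, define
$$S_\tau\phi(z)=\max_x\big\{\phi(x)-|x-z|^2/\tau\big\}.$$
The expression in braces is strongly concave in $x$, so the maximizer $\pi=\pi(\tau,z)$ is unique and continuous. From (5.1) and $|\pi-z|^2\le\tau\phi(\pi)$, we obtain
$$\phi\le S_\tau\phi\le\frac\phi{1-\Lambda\tau},\qquad|\pi-z|\le4\sqrt{\tau\phi(z)}\le3D(z).\tag{5.2}$$
By the envelope theorem, $S_\tau\phi(z)$ is continuously differentiable in $(\tau,z)$, with
$$\nabla S_\tau\phi=2(\pi-z)/\tau,\qquad\partial_\tau S_\tau\phi=\tfrac14|\nabla S_\tau\phi|^2.\tag{5.3}$$

The function $S_\tau\phi(z)+|z|^2/\tau$ is a maximum of affine functions, hence convex. On the other hand,
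$$S_\tau\phi(z)-\frac{|z|^2}\tau=\max_x\Big\{\phi(x)-\frac{|x|^2}{2\tau}-\frac{|x-2z|^2}{2\tau}\Big\}$$
is concave, since the expression in braces is jointly concave in $(x,z)$. Therefore $\nabla S_\tau\phi$ is $(2/\tau)$-Lipschitz.

Put $\Psi_\tau=S_\tau\phi_1-S_\tau\phi_2$. As $\phi_1-\phi_2=D^2$, (5.2) gives
$$|\Psi_\tau-D^2|\le2\Lambda^2\tau D^2.\tag{5.4}$$
Let $\tau_0=1/(4\Lambda^2)$ and $\Psi=\Psi_{\tau_0}$. This function has the required size and regularity.

Subtracting the two Hamilton–Jacobi equations in (5.3) produces a transport equation:
$$\partial_\tau\Psi_\tau=\langle V_\tau,\nabla\Psi_\tau\rangle,\qquad V_\tau=\tfrac14\big(\nabla S_\tau\phi_1+\nabla S_\tau\phi_2\big).$$
Fix $0<\tau_1<\tau_0$. On $[\tau_1,\tau_0]$, the field $V$ is continuous and uniformly Lipschitz in space. The flow of $\dot z=-V_\tau(z)$ from time $\tau_1$ to time $\tau_0$ is thus a homeomorphism $H$ of $\mathbb R^d$. Since $\Psi_\tau$ is constant along trajectories, $\Psi\circ H=\Psi_{\tau_1}$. By (5.4), it suffices to take $\tau_1$ small. The barcodes agree by the stability theorem. ■

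### 5.3 Proof of Theorem 3.2

*Step 1: quiet sites.* Let $(a,j)$ be quiet, and normalize so that $a=0$ and $2^j=1$. For $1/A<|x|\le A/2$, the ball $\mathcal B(x,|x|-1/A)$ lies in the shell of Lemma 5.2(ii), so it has mass at most $m/A$. Hence, for $|x|\le A/2$,
$$\nu((1/A,1])^{1/p}\,(|x|-1/A)_+\le D(x)\le|x|+1/A .$$
The same holds for $D_2$, with $\nu_2$ on the left and $C/A$ on the right. As $A\to\infty$, the functions $\phi_1$ and $\phi_2$ therefore converge to $(1+\beta_0)|x|^2$ and $\beta_0|x|^2$. The convergence is uniform on bounded sets, and uniform over $\mu$, $m$ and quiet sites.

The sup-convolution of $\alpha|x|^2$ is $\alpha|z|^2/(1-\alpha\tau_0)$, and (5.2) keeps the maximizers in a bounded set. So $\Psi(z)\to\kappa|z|^2$ in the same sense, for a constant $\kappa\in[1,3/2]$. The gradients are uniformly Lipschitz, so they converge too. We now fix $A$ so large that
$$\big|\Psi(z)-\kappa|z|^2\big|\le\tfrac1{100},\qquad|\nabla\Psi(z)-2\kappa z|\le\tfrac1{100}\qquad\text{for }|z|\le L.\tag{5.5}$$

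*Step 2: an infinite mesh.* Let $h=c\sqrt\varepsilon$, with $c$ small. Consider the maximal closed dyadic cubes $Q$ with $\mathrm{diam}\,Q\le h\min_QD$. They tile $\{D>0\}$ in a locally finite way. Maximality and the Lipschitz property give
$$hD(x)/3\le\mathrm{diam}\,Q\le hD(x),\qquad x\in Q .$$
In particular, the sides of touching cubes differ by a factor at most 2. We triangulate this balanced tiling in the usual manner (compare [2]): in order of increasing dimension, each face not subdivided by smaller neighbors is coned from its center over its triangulated boundary. Every cube receives at most $C$ simplices, drawn from a finite list of shapes.

Let $g$ be the piecewise linear interpolant of $\Psi$, extended by 0 at the zeros of $D$. Since $\nabla\Psi$ is $C$-Lipschitz, on every simplex
$$|g-\Psi|\le Ch^2D^2,\qquad|\nabla g-\nabla\Psi|\le ChD.\tag{5.6}$$
Thus $D^2/4\le g\le2D^2$, and $g$ is continuous and proper. Cut the simplices along the levels $g=4^j$, $j\in\mathbb Z$, and subdivide barycentrically. Each cube still contains at most $C$ simplices.

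*Step 3: few parts of the mesh matter.* A *node of level $j$* is a component $U$ of $\{g\le4^j\}$. Its *children* are the nodes of level $j-1$ inside it. Its *band* is $U\cap\{g\ge4^{j-1}\}$, and its *rim* is $U\cap\{g=4^j\}$. Bands and rims are nonempty finite subcomplexes. The zeros of $g$ are interior to $\{g\le4^j\}$, so this set is a compact polyhedron and each level has finitely many nodes.

Call $U$ *idle* if $U\cap\{g\le s\}$ is nonempty and contractible for every $s\in[4^{j-1},4^j]$, and *active* otherwise. An idle node has exactly one child.

We claim that a node of level $j$ that meets $\mathcal B(a,L2^j)$, with $(a,j)$ quiet, is idle. Normalize as in Step 1. By (5.6), the bounds (5.5) hold for $g$ with $1/50$ in place of $1/100$. Hence $g<1/4$ for $|z|\le1/4$, and $g>1$ for $|z|=L$. In between, $g$ increases strictly along rays from the origin. For $1/4\le s\le1$, the set $\{g\le s\}\cap\mathcal B(0,L)$ is therefore a star-shaped component of $\{g\le s\}$. This proves the claim.

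On a band of level $j$ we have $2^j/3\le D\le2^{j+1}$. By Lemma 5.2(i) and the claim, the bands of active nodes of level $j$ are covered by the balls $\mathcal B(a,L2^j)$ of sites that are not quiet. The cubes meeting these bands have diameter comparable to $h2^j$, so each ball accounts for at most $Ch^{-d}$ of them. By Lemma 5.2(ii),
$$\text{the bands of all active nodes contain at most }Cm^{-1}h^{-d}\text{ simplices.}\tag{5.7}$$
In particular, only finitely many nodes are active.

*Step 4: assembling the complex.* To each node $U$ of level $j$ we attach a finite complex $K(U)$, a piecewise linear function $g'\le4^j$ on it, and a continuous map $\iota:K(U)\to U$, such that:

(a) $g\circ\iota\le g'$, and $\iota:\{g'\le s\}\to U\cap\{g\le s\}$ is an isomorphism in homology for $0<s\le4^j$;

(b) if $U$ is active, $K(U)$ contains the band of $U$, on which $g'=g$ and $\iota$ is the inclusion.

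We argue by induction on $j$, starting below all active levels. There, $U\cap\{g\le s\}$ is nonempty and contractible for all $0<s\le4^j$, and $U$ contains a zero of $g$ by compactness. Let $K(U)$ be one vertex of value 0, mapped to that zero.

If $U$ is idle, keep the complex of its child. Property (a) persists, since for $s\in[4^{j-1},4^j]$ both spaces have the homology of a point.

Now let $U$ be active. We first arrange that, for each child $U'$, the complex $K(U')$ contains the rim of $U'$, with $g'=g$ and $\iota$ the inclusion there. For an active child, this is given by (b). For an idle child, add a cone over the rim, with constant value $4^{j-1}$, and join its apex by an edge to a vertex $v$ of $K(U')$. Send this edge to $\iota(v)$. Extend $\iota$ over the cone by contracting the rim to $\iota(v)$ inside $U'$, which is contractible. Each new sublevel set deformation retracts onto the old one, so (a) is preserved.

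Let $K(U)$ be the band of $U$ with these complexes glued on along the rims. Each rim is a full subcomplex of the band, so the result is a simplicial complex. For $s<4^{j-1}$, (a) follows from the induction hypothesis. For $s\ge4^{j-1}$, both spaces in (a) are obtained by gluing the polyhedron $U\cap\{4^{j-1}\le g\le s\}$ along the rims, to the complexes $K(U')$ in one case and to the children $U'$ in the other. The Mayer–Vietoris sequence and the five lemma give (a).

Any two nodes have a common ancestor, because $g$ is bounded on segments. Above all active levels there is therefore just one node per level, and its complex $K$ no longer changes. It consists of the active bands, cones over disjoint subcomplexes of each such band, one edge per cone, and at most $|P|$ initial vertices. By (5.7), $K$ has at most $Cm^{-1}\varepsilon^{-d/2}$ simplices.

*Step 5: conclusion.* Let each simplex of $K$ enter at the largest value of $\sqrt{g'}$ on its vertices, and let $K_s$ be the subcomplex present at time $s$. As for any piecewise linear function, $K_s$ is a deformation retract of $\{g'\le s^2\}$. By (a), $\iota$ induces isomorphisms $H_*(K_s)\cong H_*(\{g\le s^2\})$ for all $s>0$, compatible with inclusions.

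By (5.6) and Theorem 3.1, there is a homeomorphism $H$ such that $\sqrt{g\circ H}$ and $D$ agree within a factor $1+\varepsilon/2$, provided the constant in $h$ is small. This gives the interleaving. Applying it with $\varepsilon/3$ in place of $\varepsilon$, the stability theorem matches the $\varepsilon$-features of $D$ injectively to bars of $K$. There are no more such bars than simplices. ■

### 5.4 Proof of Theorem 3.3

Here $D=d_{\mu,m}$. For each $x$, choose a probability measure $w_x\le\mu/m$ that is supported in $\mathcal B(x,\delta_m(x))$ and equals $\mu/m$ in the interior of that ball. For a data set, take the uniform measure on $k$ nearest neighbors. Let $b(x)$ and $v(x)$ be its barycenter and variance, and put
$$\Gamma_x(z)=\int|z-y|^2w_x(\mathrm dy)=|z-b(x)|^2+v(x).$$
Among probability measures below $\mu/m$, the measure $w_z$ makes $|y-z|$ stochastically smallest. So $\Gamma_x\ge D^2$, with equality at $x$. The difference $\Gamma_x-\Gamma_z$ is affine with gradient $2(b(z)-b(x))$, and is nonpositive at $x$. Hence
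$$0\le\Gamma_x(z)-D^2(z)\le2\langle z-x,b(z)-b(x)\rangle.\tag{5.8}$$

Apply Lemma 5.2 with $A=2$. For a site $(a,j)$, put $t=2^j$ and
$$E(a,j)=\{x:t/2<D(x)\le t,\ |x-a|\le Lt\}.$$
These sets cover $\{D>0\}$. Fix an integer $j_0$ with $2^{j_0}\ge3L$, and let
$$\beta=\beta(a,j)=\frac{D(a)}t+\sum_{i\le j+j_0}2^{i-j}\theta(a,i).$$
Clearly $\beta\le C$. We claim that
$$\sum_{\text{sites}}\beta(a,j)\le C/m,\qquad|b(x)-a|\le3\beta t\quad\text{for }x\in E(a,j)\cup\{a\}.\tag{5.9}$$

For fixed $a$, the terms $D(a)/t$ form a geometric series with bounded sum. Each $\theta(a,i)$ has total coefficient at most $2^{j_0+1}$, and appears only if $a\in P_{i-j_0}$. For each $a$, at most $j_0$ of these indices have $a\notin P_i$. The first bound now follows from Lemma 5.2(iii).

For the second, let $r=|x-a|$. If $|y-x|\le2r$, then $|y-a|\le3Lt$. This region contributes at most $\sum_{i\le j+j_0}2^i\theta(a,i)$ to $\int|y-a|\,w_x(\mathrm dy)$. If $|y-x|>2r$, then $\frac12|y-x|\le|y-a|\le\frac32|y-x|$. By stochastic minimality,
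$$\int_{|y-x|>2r}|y-a|\,w_x(\mathrm dy)\le\frac32\int_{|y-x|>2r}|y-x|\,w_a(\mathrm dy)\le3\int|y-a|\,w_a(\mathrm dy)\le3D(a).$$
This proves (5.9).

We first select $\Gamma_a$ for every $a\in P$. These functions are exact at the zeros of $D$. If $\beta(a,j)\le\varepsilon$, then (5.8) and (5.9) give $\Gamma_a-D^2\le C\varepsilon D^2$ on $E(a,j)$.

For a site with $\beta>\varepsilon$, we use a rescaled form of Dudley's approximation of convex bodies [11]. (Convex approximation gives the same exponent in nearest neighbor search [1].) The map $T(x)=\beta(x-a)+b(x)-a$ sends $E(a,j)$ into a ball of radius $C\beta t$, and
$$|T(z)-T(x)|^2\ge4\beta\langle z-x,b(z)-b(x)\rangle .$$
Take a maximal subset of $E(a,j)$ whose images are $t\sqrt{\varepsilon\beta}$-separated, and select $\Gamma_x$ for each of its points. There are at most $C(\beta/\varepsilon)^{d/2}$ of them. By (5.8), each $z\in E(a,j)$ has a selected $x$ with
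$$\Gamma_x(z)-D^2(z)\le\varepsilon t^2/2\le2\varepsilon D^2(z).$$

Since $d\ge2$, we have $\beta^{d/2}\le C\beta$. By (5.9), at most $Cm^{-1}\varepsilon^{-d/2}$ functions have been selected in all. Replacing $\varepsilon$ by $c\varepsilon$ completes the proof. ■

### 5.5 Proof of Theorem 3.4

In each part we use $\lfloor n/(2k)\rfloor$ distant translates of one data set from Section 4, and place the remaining points far away. In a fixed neighborhood of each translate, $D$ is unaffected by the other points.

(i) Consider **D1**, and let $h=\xi_1-\xi_0$. Since $1/(32dN)\le n_0/k\le1/(16dN)$, we have $1/(16dN)\le h\le1$ and $\xi_N\le e^{3/(16d)}\le1+1/(4d)$. All gaps $\xi_{j+1}-\xi_j$ thus lie between $h$ and $(1+1/(4d))h$. Write $\zeta_j=(\xi_j+\xi_{j+1})/2$ for the midpoints.

Fix a degree $\ell\le d-1$. For each $J=(j_1,\dots,j_d)$ with odd entries in $[1,N-1]$, define the boxes
$$F_J=\prod_{i\le\ell+1}[\xi_{j_i},\xi_{j_i+1}]\times\prod_{i>\ell+1}\{\xi_{j_i}\},\qquad F_J^*=\prod_{i\le\ell}\{\zeta_{j_i}\}\times\prod_{i>\ell}[\zeta_{j_i-1},\zeta_{j_i}].$$
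The $\ell$-cycle $\partial F_J$ meets $F_J^*$ transversally in one point, and misses $F^*_{J'}$ for $J'\ne J$. The matrix of linking numbers between the cycles $\partial F_J$ and $\partial F^*_{J'}$ is therefore diagonal with entries $\pm1$. This remains true when all translates are included.

Define $s_1<s_2$ by
$$s_1^2=d(\rho-1)+(\ell+\tfrac34)\frac{h^2}4,\qquad s_2^2=d(\rho-1)+(\ell+1)\frac{h^2}4 .$$
On $\partial F_J$, at most $\ell$ coordinates are off the grid, and $\ell(1+1/(4d))^2\le\ell+9/16$. So $D<s_1$ there, by (4.1). On $\partial F_J^*$, at least $\ell+1$ coordinates are midpoints, so $D\ge s_2$. By the linking numbers, the cycles $\partial F_J$ are independent in the homology of $\{D<s_2\}$. Hence
$$\mathrm{rank}\big(H_\ell(\{D<s_1\})\to H_\ell(\{D<s_2\})\big)\ge\lfloor n/(2k)\rfloor\lfloor N/2\rfloor^d.\tag{5.10}$$

We have $s_2-s_1\ge cN^{-2}$ and $s_1\le C$. Take $N=\lfloor c'\min(k,\varepsilon^{-1/2})\rfloor$, with $c'$ so small that $N\le k/(16d)$ and $s_2/s_1>(1+\varepsilon)^2$. The choice of $k_0$ and $\varepsilon_0$ ensures $N\ge2$. Then (5.10) gives the number of features.

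The map in (5.10) factors through the homology of a subcomplex of any $(1+\varepsilon)$-interleaved complex, which bounds the number of simplices from below. An approximation with $M$ terms places a union of at most $M$ balls between $\{D<s_1\}$ and $\{D<s_2\}$. Taking $\ell=0$ bounds $M$ from below.

(ii) Consider **D2**, with $D$ the distance to the $k$-th neighbor. Let $J=(j_0,\dots,j_d)$ be an integer vector with $|j_i|<N$ and $\sum_ij_i=0$. There are at least $(N/d)^d$ such vectors. Let $\mathcal B(x_J,r_J)$ be the ball circumscribed about the points $y_i=(1+j_ih)u_i$. Then $|x_J|+|r_J-1|\le C\sigma$.

If $\sigma$ is small, each function $s\mapsto|su_i-x_J|$ has derivative at least $1/2$ on $[1-\sigma,1+\sigma]$. The ball thus contains the copies of the origin and $N+1+j_i$ further points of the $i$-th ray, which makes exactly $k$ points. All other points are at distance at least $r_J+h/2$ from $x_J$. So these $k$ points are the nearest neighbors of every $x\in\mathcal B(x_J,h/8)$, and these small balls are disjoint for distinct $J$.

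Every unit vector has inner product at most $-1/d$ with some $u_i$. For small $\sigma$, it has inner product at most $-1/(2d)$ with some $(y_i-x_J)/r_J$. It follows that
$$D(x)\ge\max_i|y_i-x|\ge r_J+\frac{|x-x_J|}{2d},\qquad x\in\mathcal B(x_J,h/8).$$
A component is therefore born at $x_J$ at the value $r_J\le2$, and it cannot meet an older one before $r_J+h/(16d)$. It is an $\varepsilon$-feature if $N\le\sigma/(32d\varepsilon)$. Taking $N=\lfloor c'\min(k,1/\varepsilon)\rfloor$ concludes the proof. ■

### 5.6 Proof of Corollary 3.5

For a measure on the unit ball, $\Gamma_x(0)\le1$ for all $x$. For $s>1$, the set $\{d_{\mu,m}<s\}$ is thus a union of balls containing the origin, and is contractible. So there is one infinite bar, and all finite endpoints lie in $[0,1]$. By Theorem 3.2, at most $Cm^{-1}r^{-d/2}$ bars have length at least $r$, for $0<r\le1$.

Let $q>d/2$ and $\Delta=\min(1,W_2(\mu,\mu')/\sqrt m)$, which we may assume positive. We argue as in [10]. Take a matching whose costs are all at most $\Delta$, and unmatch each pair of bars that are both shorter than $\Delta$. The terms involving a bar of length at least $\Delta$ contribute at most $Cm^{-1}\Delta^{q-d/2}$ to $\mathsf W_q^q$. Grouping the other bars by dyadic length, they contribute at most
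$$\frac Cm\sum_{i\ge0}(2^{-i}\Delta)^{q-d/2}\le\frac{C_{d,q}}m\Delta^{q-d/2}.$$

Now let $q\le d/2$ and $m\le1/2$. Take **D1** with $k=16dN$, give each point mass $m/k$, and put the remaining mass at the origin. Formula (4.1) is unchanged. After rescaling by a constant, we obtain measures $\mu_N$ on the unit ball with at least $\lfloor N/2\rfloor^d$ bars of length at least $cN^{-2}$. Along a subsequence, $\mu_N$ converges in $W_2$ to some $\mu$.

Let $\mu'$ be finitely supported. Its barcode is finite, because $d_{\mu',m}$ is semialgebraic. So all but a bounded number of the above bars are unmatched in any matching with it. For large $N$, the $\mathsf W_q$ distance between the barcodes of $\mu_N$ and $\mu'$ is therefore at least a positive constant that does not depend on $\mu'$. Since $\mu'$ can be taken arbitrarily close to $\mu$, the barcode is not continuous at $\mu$. ■
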